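# Minimax Specification Tests for the Law of High Frequency Durations under an Unknown Slowly Varying Scale

Claude

*Autonomous unpublished manuscript*

We test the law of i.i.d. duration innovations that are observed only after multiplication by an unknown scale, such as a time-of-day factor. The log-scale has smoothness $\alpha\le1$ in $q$-th mean, in event time. On the logarithmic axis, the alternatives have Sobolev smoothness $\beta$, and the null family is analytic and satisfies a non-tangency condition. For a scale independent of the innovations and $3\le q<\infty$, we find the minimax separation rate, up to constants, for all $\alpha$ and $\beta$. It has four regimes when $\beta=2$. For a scale that may react to past durations, with $\beta\ge1$ and $2\le q\le1/\alpha$, we also find the rate, which can be slower by a power of the sample size. In both models with $\beta=2$, the known-scale rate survives exactly when $\alpha\ge2/5$.

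*Key Words*: Specification test; Durations; Diurnal adjustment; Lognormal kernel; Minimax separation rate; Feedback.

*JEL Classification Numbers*: C12, C14, C41.

## 1. INTRODUCTION

A model for the times between trades is usually judged by the distance between the density it implies and a nonparametric estimate. Fernandes and Grammig (2005) turn this comparison into specification tests for the autoregressive conditional duration (ACD) models of Engle and Russell (1998). Jin and Kawczak (2003) introduce Birnbaum-Saunders (BS) and lognormal (LN) kernel estimators to supply the nonparametric side of it.

Trading intensity, however, changes through the day. Jin and Kawczak observe that removing this effect requires a subjective choice of time window. They work with raw durations and expect adjusted durations to behave similarly. This leaves open the question behind their program: how small a departure from a duration law can be detected when the intensity is unknown?

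We study the model

$$Y_i=\ln X_i=m_i+\eta_i,\qquad i=1,\dots,n, \tag{1}$$

where the $X_i$ are durations, $e^{m_i}$ is an unknown slowly varying scale, and the $\eta_i$ are i.i.d. with density $g$. With a known scale, the classical separation rate in $L^2$ for smoothness $\beta$ is $n^{-2\beta/(4\beta+1)}$ (Ingster (1987)).

The closest work on an unknown scale comes from regression. Efromovich (2005) shows that the error density can be estimated as well as from the errors themselves when the regression function is differentiable. Györfi and Walk (2013) give related rates for kernel estimates. Khmaladze and Koul (2009) construct distribution-free tests of the error law from nonparametric residuals. Wang, Brown, Cai and Levine (2008) determine the effect of a rough mean on variance estimation, and Kotekal and Kundu (2023) its effect on heteroskedasticity tests. These papers do not give the separation rate for the error law under a rough mean.

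This article obtains that rate in two settings, under assumptions (A1)–(A3) below. Theorem 3.1 treats exogenous scales. There, moderately rough scales are handled by adjusting the durations. For very rough scales, our optimal test looks for fine structure by comparing neighbouring *unadjusted* durations.

Theorem 4.1 treats scales with feedback from past durations, for $\beta\ge1$ and $\alpha\le1/q\le1/2$. Such a scale can make the data exactly i.i.d. with the wrong law, and the gain from comparing neighbours is then lost.

### 1.1. Outline of paper

Section 2 gives the model, the statistics and two propositions on their behaviour. Section 3 treats exogenous scales and Section 4 treats feedback. Section 5 concludes. All proofs are in the Appendix.

## 2. THE MODEL AND THE TEST STATISTICS

Write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm and $\varphi(u)=\int e^{\mathrm iuy}g(y)\,dy$. For $\beta>0$, let $\mathcal G(\beta,M)$ be the set of densities with

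$$\int yg=0,\qquad \int y^4g\le M,\qquad \sup g\le M,\qquad \int|u|^{2\beta}|\varphi|^2\le M .$$

The first condition fixes the unit of the innovation $e^{\eta_i}$. Only logarithmic moments of the innovation are needed, so long tails are allowed. If $f,f_0$ are the densities of $e^{\eta_i}$ corresponding to $g,g_0$, then

$$\|g-g_0\|^2=\int_0^\infty x\,(f(x)-f_0(x))^2dx .$$

Fix $0<\alpha\le1$, $2\le q<\infty$ and $L>0$. The scale satisfies

$$\frac1n\sum_{i=l+1}^nE|m_i-m_{i-l}|^q\le L^q(l/n)^{\alpha q},\qquad 1\le l<n. \tag{2}$$

We consider three classes $\mathcal H\subset\mathcal E\subset\mathcal P$.

- **Predictable scales, $\mathcal P$.** Condition (2) holds, and there is a filtration such that $m_i$ is $\mathcal F_{i-1}$-measurable, while $\eta_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.
- **Exogenous scales, $\mathcal E$.** Condition (2) holds, and $m$ is independent of $(\eta_i)$.
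- **Hölder scales, $\mathcal H$.** The sequence $m$ is nonrandom, and $|m_i-m_j|\le L(|i-j|/n)^\alpha$.

The null family $\mathcal G_0$ is subject to the following assumptions, where $d(g)=\inf_{g_0\in\mathcal G_0}\|g-g_0\|$.

(A1) Every $g_0\in\mathcal G_0$ is positive and belongs to $\mathcal G(\beta,M/2)$.

(A2) There are $a,M_0>0$ such that every $g_0\in\mathcal G_0$ is analytic on a neighbourhood of the strip $|\operatorname{Im}z|\le a$, and $\int\sup_{|z|\le a}|g_0(y+z)|^2/g_0(y)\,dy\le M_0$.

(A3) For some $g_0\in\mathcal G_0$, $\liminf_{t\downarrow0}d(g_0+tg_0'')/t>0$.

*Note:* For large $M$, (A1) and (A2) hold for the exponential, Weibull, gamma, Burr, BS and LN laws, with shape parameters in compact sets. Assumption (A3) says that slight blurring leads out of the family. It holds for every simple null. It also holds for the Weibull family, whose tangent $(yg_0)'$ is not proportional to $g_0''$. It fails for the LN family with a free variance at interior points. It is used only for the terms $n^{-2\alpha}$ and $n^{-2\alpha/(2\alpha+1)}$ in the lower bounds.

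We test

$$H_0:g\in\mathcal G_0\qquad\text{against}\qquad H_1(\rho):g\in\mathcal G(\beta,M),\ d(g)\ge\rho .$$

For a given class of scales, let $\mathcal R_n(\rho)$ be the infimum over all tests of the sum of the two worst-case error probabilities. We call $\rho_n$ the *separation rate* if for each $\varepsilon>0$ there are $c,C>0$ with

$$\limsup_n\mathcal R_n(C\rho_n)\le\varepsilon,\qquad \liminf_n\mathcal R_n(c\rho_n)\ge1-\varepsilon . \tag{3}$$

Three exponents will occur:

$$\gamma_0=\frac2{4\beta+1},\qquad\gamma_1=\frac{\alpha}{2\alpha+1},\qquad\gamma_2=\frac{2\alpha}{4\alpha\beta+\alpha+1}.$$

To adjust a duration, divide it by the geometric mean of its $k$ predecessors. In logarithms,

$$R_i=Y_i-\frac1k\sum_{l=1}^kY_{i-l}=\eta_i+\zeta_i,\qquad k<i\le n,$$

where $\zeta_i$ is the adjustment error. Let $\operatorname{av}$ denote the average over these $N=n-k$ indices, and put

$$A(u)=\operatorname{av}e^{\mathrm iuR_i},\qquad\chi(u)=\operatorname{av}e^{\mathrm iu\zeta_i}.$$

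The first statistic examines frequencies up to $U_0=(\ln n)^2$, always with $k=\lceil n^{2\gamma_1}\rceil$:

$$T_0=\inf_{g_0\in\mathcal G_0}\big\|(A-\varphi_0\hat\chi)1_{|u|\le U_0}\big\|,\qquad \hat\chi(u)=1+\mathrm iu\operatorname{av}R_i-\tfrac12u^2\hat v .$$

Here $\varphi_0$ is the characteristic function of $g_0$. For $\mathcal E$ we take $\hat v=\operatorname{av}\{R_i^2-\frac12(Y_i-Y_{i-1})^2\}$, which uses the difference estimator of Rice (1984). For $\mathcal P$ we take $\hat v=0$.

For the higher frequencies, let $w(u)=e^{-u^2/U^2}1_{|u|>U_0}$ and

$$T_1=\int w\,\big(|A|^2-N^{-1}\big)\,du,\qquad T_2=\operatorname{av}_{\rm pairs}\int w(u)\cos\{u(Y_i-Y_j)\}\,du .$$

For $T_2$, we form $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$ and average over all pairs $i<j$ in a common block.

The weight comes from the LN kernel. Let $\hat f_{LN}$ be the estimator of Jin and Kawczak (2003) applied to the $e^{R_i}$, with bandwidth $b$ given by $4\ln(1+b)=U^{-2}$. Then $\int x\hat f_{LN}^2\,dx$ is a known multiple of $\int e^{-u^2/U^2}|A|^2du$. So $T_1$ is the centred high-frequency part of this quantity, and $T_2$ is its analogue within blocks of raw durations.

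Put

$$D=\inf_{g_0\in\mathcal G_0}\|(\varphi-\varphi_0)1_{|u|\le U_0}\|,\qquad S=\int w|\varphi|^2 .$$

All $O_P$ terms below are uniform over $g\in\mathcal G(\beta,M)$ and over the stated class of scales.

**PROPOSITION 2.1 (Low frequencies).** *Under (A1) and (A2),*

$$D/2-O_P(e_n)\le T_0\le D+O_P(e_n).$$

*Here $e_n=n^{-1/2}\ln n+n^{-2\alpha}$ for $\mathcal E$ with $q\ge3$, and $e_n=n^{-1/2}\ln n+n^{-2\gamma_1}$ for $\mathcal P$.*

**PROPOSITION 2.2 (High frequencies).** *Let $1\le U\le n$, $1\le k\le n/2$ and $2\le\ell\le n$. Put $\nu=U^{1/4}n^{-1/2}$. Over $\mathcal P$,*

$$T_1=\int w|\varphi\chi|^2+O_P(\nu^2+\nu\sqrt S). \tag{4}$$

*Over $\mathcal E$,*

$$T_2=\int w|\varphi|^2\operatorname{av}_{\rm pairs}\cos\{u(m_i-m_j)\}\,du+O_P\Big(\sqrt{U/(n\ell)}+\sqrt{S/n}\Big). \tag{5}$$

## 3. EXOGENOUS SCALES

**THEOREM 3.1 (Separation rate).** *Assume (A1)–(A3). Let $0<\alpha\le1$, $\beta>0$ and $3\le q<\infty$. The separation rate over $\mathcal E$ is*

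$$\rho_n=n^{-\frac{2\beta}{4\beta+1}}+\min\Big\{(n\ln n)^{-\frac{\alpha\beta}{2\alpha+1}},\ n^{-\frac{2\alpha\beta}{4\alpha\beta+\alpha+1}}\Big\}+n^{-\alpha\min(\beta,2)} . \tag{6}$$

*The rate is the same over the nonrandom members of $\mathcal E$. Over $\mathcal H$, the upper bound in (3) holds with $\rho_n$ and the lower bound with $\rho_n(\ln n)^{-\beta}$.*

The optimal test combines $T_0$ with $T_1$ when $\gamma_1\ge\gamma_2$, and with $T_2$ otherwise. Table 1 displays the case of two derivatives, the smoothness considered by Jin and Kawczak.

**TABLE 1.** Separation rates for $\beta=2$. The last column is from Theorem 4.1 and requires $2\le q\le1/\alpha$.

| Smoothness of the scale | Exogenous | With feedback |
|---|---|---|
| $\alpha\ge2/5$ | $n^{-4/9}$ | $n^{-4/9}$ |
| $1/5\le\alpha<2/5$ | $(n\ln n)^{-2\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
| $1/9\le\alpha<1/5$ | $n^{-4\alpha/(9\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
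| $\alpha<1/9$ | $n^{-2\alpha}$ | $n^{-2\alpha/(2\alpha+1)}$ |

The minimum in (6) reflects two ways of detecting an oscillation of $g$ at frequency $U$.

The first is to track the scale, which works up to $U\asymp(n\ln n)^{\gamma_1}$. A similar logarithmic gain occurs in norm estimation; see Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020).

The second is to compare observations so close in time that their log-scales differ by less than $1/U$. There are about $n^2U^{-1/\alpha}$ such pairs, and the unknown level cancels in each. The theorem shows that no procedure improves on the better of these two methods.

The term $n^{-2\alpha}$ has the same origin as in Wang et al. (2008): small independent movements of the scale look like extra noise.

The middle term is the difficult part of the lower bound, because both hypotheses must be mixed over the scale. We split off a part of the null density that does not depend on the scale, in the manner of Nummelin (1978). Conditionally on the other observations, the null becomes a product of uniform laws. A contour shift then shows that those other observations carry almost no information about the phase of an oscillation.

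## 4. SCALES WITH FEEDBACK

Duration models commonly let the scale depend on earlier durations. Even a fixed factor in calendar time does so. Let $t_i$ be the time of trade $i$, and let $m_i=\mu(t_{i-1}/n)$ with $\mu$ bounded and Hölder of order $\alpha\le1/2$. If $Ee^{\eta_1}<\infty$, Jensen's inequality gives (2) with $q=2$ and a suitable $L$.

The next result shows what general feedback can conceal.

**PROPOSITION 4.1 (Exact imitation).** *Let $g$ be a positive density. Let $p_{h,r}$ be the density of a sum of $r$ independent uniform variables on $[-h/2,h/2]$, and put*

$$I=\sup_{|t|\le rh}\int\frac{(g(y-t)-g(y))^2}{g(y)}\,dy .$$

*There is a predictable sequence $m$ for which the $Y_i$ in (1) are exactly i.i.d. with density $g*p_{h,r}$, and*

$$E|m_{i+l}-m_i|^q\le6(rh)^q\min(1,lI)\qquad\text{for all }i,l\ge1,\ q\ge2. \tag{7}$$

The recursion used is the posterior matching scheme of Shayevitz and Feder (2011), designed for communication with feedback; see Ma and Coleman (2011) for several dimensions. The independence of its outputs is known. What we add is the bound (7), which makes the input a slowly varying scale.

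**THEOREM 4.1 (Separation rate with feedback).** *Assume (A1)–(A3). Let $\beta\ge1$ and $2\le q\le1/\alpha$. The separation rate over $\mathcal P$ is*

$$\rho_n=n^{-\frac{2\beta}{4\beta+1}}+n^{-\frac{\alpha\min(\beta,2)}{2\alpha+1}} . \tag{8}$$

*It is attained by combining $T_0$ and $T_1$.*

Under feedback, then, it is rate-optimal to adjust the durations and compare distributions.

Protection against feedback has a price even when there is none. The proof gives an alternative with *constant* scale, at distance of order $n^{-2\alpha/(2\alpha+1)}$, against which the power of any test is at most its size over $\mathcal P$. For example, with $\beta=2$, $q=3$ and $\alpha=1/7$, the exogenous rate is $n^{-1/4}$ and the feedback rate is $n^{-2/9}$.

The same two models show that no estimator of $g$ has worst-case mean integrated squared error of smaller order than $n^{-4\alpha/(2\alpha+1)}$ over $\mathcal P$. In the setting of Theorem 4.1, the usual kernel rate $n^{-4/5}$ is therefore impossible when $\alpha<1/3$.

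## 5. CONCLUSION AND OUTLOOK

We have determined how finely a duration law can be tested under an unknown slowly varying scale. The answer depends on the roughness of the scale and on whether it reacts to past trades.

Several questions remain. The tests use the constants that define the classes, and we have not studied adaptation. For $\mathcal H$ a logarithmic gap remains. Calendar-time factors are covered by the upper bound of Theorem 4.1, but we prove no matching lower bound for that subclass. The class $\mathcal P$ does not require the scale recursion to be invertible, and such a requirement may change (8). Finally, ACD dynamics with fixed coefficients are not slowly varying and would have to enter as a separate parametric factor.

## APPENDIX

Constants do not depend on $n$, which is taken large. Assumption (A2), Cauchy's theorem and the Schwarz lemma give, uniformly over $\mathcal G_0$ and for complex $|z|\le a$,

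$$|\varphi_0(u)|\le Ce^{-a|u|},\qquad\int g_0(y+z)\,dy=1,\qquad\int\frac{|g_0(y+z)-g_0(y)|^2}{g_0(y)}\,dy\le C|z|^2. \tag{A.1}$$

The adjustment error is $\mathcal F_{i-1}$-measurable and equals $\zeta_i=B_i-\bar\eta_i$, where

$$B_i=\frac1k\sum_{l=1}^k(m_i-m_{i-l}),\qquad\bar\eta_i=\frac1k\sum_{l=1}^k\eta_{i-l}.$$

By (2) and $E\bar\eta_i^4\le Ck^{-2}$, for $1\le s\le\min(q,4)$,

$$E\operatorname{av}|B_i|^s\le C(k/n)^{\alpha s},\qquad E\operatorname{av}|\zeta_i|^s\le C\{(k/n)^\alpha+k^{-1/2}\}^s. \tag{A.2}$$

Also $A=\varphi\chi+\xi$, where $\xi=\operatorname{av}\xi_i$ and

$$\xi_i(u)=e^{\mathrm iu\zeta_i}\{e^{\mathrm iu\eta_i}-\varphi(u)\}$$

are martingale differences with $E|\xi_i(u)|^2\le1$.

### Proof of Proposition 2.1

We have

$$A-\varphi_0\hat\chi=(\varphi-\varphi_0)\chi+\varphi_0(\chi-\hat\chi)+\xi .$$

On $[-U_0,U_0]$ the last term has norm $O_P(n^{-1/2}\ln n)$. Since $|\chi(u)-1|\le|u|\operatorname{av}|\zeta_i|$, (A.2) gives $1/2\le|\chi|\le1$ there with probability tending to one. By (A.1), it remains to show that

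$$\sup_u\frac{|\chi(u)-\hat\chi(u)|}{1+|u|^3}=O_P(e_n).$$

First, $\operatorname{av}R_i-\operatorname{av}\zeta_i=O_P(n^{-1/2})$. For $\mathcal P$, a first-order Taylor expansion of $\chi$ finishes the proof, because $\operatorname{av}\zeta_i^2=O_P(n^{-2\gamma_1})$.

For $\mathcal E$, expand to second order. The remainder is controlled by $\operatorname{av}|\zeta_i|^3=O_P(n^{-3\gamma_1})$, and $3\gamma_1\ge\min(1/2,2\alpha)$. With $\nabla_i=m_i-m_{i-1}$,

$$\hat v-\operatorname{av}\zeta_i^2=\operatorname{av}\Big\{2\eta_i\zeta_i+\eta_i\eta_{i-1}+\tfrac12(\eta_i^2-\eta_{i-1}^2)-(\eta_i-\eta_{i-1})\nabla_i-\tfrac12\nabla_i^2\Big\}.$$

The first two terms are martingale differences, and the third telescopes. Given $m$, the fourth is centred and one-dependent, by exogeneity. These four contribute $O_P(n^{-1/2})$. The last contributes $O_P(n^{-2\alpha})$ by (2). ∎

### Proof of Proposition 2.2

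Plancherel's identity and $g\le M$ give, for $F\in L^1\cap L^2$,

$$E\Big|\int F(u)e^{\mathrm iu\eta_1}du\Big|^2\le2\pi M\|F\|^2 . \tag{A.3}$$

They also give $S\le2\pi M$. Write $\langle\cdot,\cdot\rangle_w$ for the inner product with weight $w$. Then

$$T_1=\|\varphi\chi\|_w^2+\Big(\|\xi\|_w^2-N^{-1}\!\int w\Big)+2\operatorname{Re}\langle\xi,\varphi\chi\rangle_w .$$

*The quadratic term of $T_1$.* Expand

$$N^2\|\xi\|_w^2=\sum_i\|\xi_i\|_w^2+2\operatorname{Re}\sum_i\Big\langle\xi_i,\sum_{j<i}\xi_j\Big\rangle_w .$$

By (A.3), $E\big|\|\xi_i\|_w^2-\int w\big|\le C$. The second sum is a martingale. Applying (A.3) conditionally bounds its second moment by $CN^2\int w\le CN^2U$. Hence $\|\xi\|_w^2-N^{-1}\int w=O_P(\nu^2)$.

*The cross term of $T_1$.* The function $\chi$ depends on the whole sample, so we use a bound that is uniform over shifts. Put $Q(y)=\int w\bar\varphi e^{\mathrm iuy}du$, which is real, and

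$$F(z)=\operatorname{av}\big\{Q(R_i-z)-E[Q(R_i-z)\mid\mathcal F_{i-1}]\big\}.$$

Then $\langle\xi,\varphi\chi\rangle_w=\operatorname{av}F(\zeta_i)$.

Both $Q$ and $Q'/U$ have squared $L^2$ norm at most $CS$ and squared supremum at most $CUS$. The functions $v_i(z)=E[Q(R_i-z)^2\mid\mathcal F_{i-1}]$ satisfy $v_i\le CS$ and $\int v_i\le CS$. Rosenthal's martingale inequality (Hall and Heyde (1980), Theorem 2.12) gives

$$EF(z)^4\le CN^{-4}\Big\{E\Big(\sum_iv_i(z)\Big)^2+\sum_iEQ(R_i-z)^4\Big\}.$$

Integrating in $z$,

$$E\int F^4\le CS^2(N^{-2}+UN^{-3})\le CS^2n^{-2}.$$

The same bound holds for $F'/U$. Since

$$\sup F^4\le4\int|F|^3|F'|\le U\int\{3F^4+(F'/U)^4\},$$

we get $\sup|F|=O_P(\nu\sqrt S)$. This proves (4).

*The statistic $T_2$.* Condition on $m$. The $Y_i$ are then independent, and the integral in (5) is the mean of $T_2$. By (A.3), each summand has second moment at most $CU$, and its conditional expectation given one observation has second moment at most $CS$. There are at least $cn\ell$ pairs, and each observation is in fewer than $\ell$ of them. The Hoeffding decomposition bounds the variance by $C\{U/(n\ell)+S/n\}$. ∎

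### Proof of Theorems 3.1 and 4.1: upper bounds

Fix $\varepsilon$, and let $\rho_n$ be (6) or (8). In both cases $e_n=O(\rho_n)$. Under $H_0$, $D=0$ and $S=O(n^{-2})$ by (A.1).

We will choose $U$ with $U^{-\beta}=O(\rho_n)$ and a statistic $T$ with two properties. Under $H_0$, $T=O_P(\rho_n^2)$. For every $g$, outside an event of probability $\varepsilon/4+o(1)$,

$$T\ge S/9-O_P(\rho_n^2+\rho_n\sqrt S). \tag{A.4}$$

These properties suffice. Reject when $T_0>K\rho_n$ or $T>K\rho_n^2$, with $K$ so large that the size is at most $\varepsilon/4$. Splitting the frequencies at $U_0$ and $U$ gives

$$2\pi d(g)^2\le D^2+6S+2MU^{-2\beta}+O(n^{-2}).$$

So $d(g)\ge C\rho_n$ forces $\max(D,\sqrt S)\ge C'\rho_n$, where $C'\to\infty$ with $C$. For large $C$, Proposition 2.1 or (A.4) gives rejection with probability at least $1-\varepsilon/2$.

In the three cases below, $c$ is a small constant depending on $\varepsilon$. The bound under $H_0$ follows each time from (4) or (5).

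*Case 1: the class $\mathcal P$, or $\mathcal E$ with $\gamma_1\ge\gamma_0$.* Take $T=T_1$, $k=\lceil n^{2\gamma_1}\rceil$ and $U=cn^{\min(\gamma_0,\gamma_1)}$. Then $\nu\le n^{-\beta\gamma_0}$. By (A.2), $|\chi|\ge1/2$ on $[-U,U]$ with probability at least $1-\varepsilon/4$. On this event $\int w|\varphi\chi|^2\ge(S-MU^{-2\beta})/4$, and (4) gives (A.4).

*Case 2: the class $\mathcal E$ with $\gamma_2\le\gamma_1<\gamma_0$.* Take

$$U=c(n\ln n)^{\gamma_1},\qquad k=\lceil(n\ln n)^{2\gamma_1}/\ln n\rceil,\qquad\lambda=n^{-2\sqrt Mc^2},\qquad T=T_1/\lambda .$$

Since $\gamma_1<\gamma_0$, $\nu$ is smaller than $U^{-\beta}$ by a power of $n$. For small $c$ we therefore have $\nu/\lambda=o(\rho_n)$ and $n^{-1/3}=o(\lambda)$.

Exogeneity gives

$$\chi_m(u):=E[\chi(u)\mid m]=\varphi(-u/k)^k\operatorname{av}e^{\mathrm iuB_i}.$$

For small $t$, $|\varphi(t)|\ge1-\sqrt Mt^2/2\ge e^{-\sqrt Mt^2}$. Moreover $U/k\to0$, $U^2/k\le c^2\ln n$ and $U(k/n)^\alpha\le2c$. Hence, by (A.2), $|\chi_m|^2\ge\lambda/4$ on $[-U,U]$ with probability at least $1-\varepsilon/4$.

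Given $m$, summands of $\chi$ at distance $k$ or more are independent. So $E|\chi(u)-\chi_m(u)|^2\le2k/N\le Cn^{-1/3}$. On the event above,

$$\int w|\varphi\chi|^2\ge\frac\lambda8(S-MU^{-2\beta})-O_P(Sn^{-1/3}),$$

and (4) gives (A.4).

*Case 3: the class $\mathcal E$ with $\gamma_1<\gamma_2$.* Take $T=T_2$, $\ell=\max(2,\lceil n^{1-\gamma_2/\alpha}\rceil)$ and $U=c(n/\ell)^\alpha$. Then $U\asymp n^{\min(\gamma_2,\alpha)}$. Substitution gives

$$n^{-2}\le U/(n\ell)\le CU^{-4\beta}=O(\rho_n^4).$$

By (2), $E\operatorname{av}_{\rm pairs}(m_i-m_j)^2\le4L^2(\ell/n)^{2\alpha}$. So, with probability at least $1-\varepsilon/4$, the average cosine in (5) is at least $1/2$ on $[-U,U]$. The integral in (5) is then at least $S/2-\frac32MU^{-2\beta}$, which gives (A.4). ∎

### Proof of Theorem 3.1: lower bound

It suffices to treat each term of (6) separately. Fix $g_0$ as in (A3). We use the following standard reduction. If priors on the two hypotheses each give mass at least $1-\varepsilon$ to admissible nonrandom parameters, then $\mathcal R_n\ge1-2\varepsilon-\mathrm{TV}$, where TV is the total variation distance between the two mixtures.

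Steps 1–5 prove the middle term. We may assume $\gamma_2<\alpha$, since otherwise this term is at most $n^{-\alpha\beta}$. Put

$$\omega=\big\lceil\max\{K_1(n\ln n)^{\gamma_1},n^{\gamma_2}\}\big\rceil,\qquad\ell=\lceil K_0n\omega^{-1/\alpha}\rceil,\qquad\delta=c_0\omega^{-\beta}.$$

We choose $K_0$ large, then $K_1$ large, then $c_0$ small. We have $\ell\to\infty$, $\ell=o(n)$, and

$$\ell\ln n/\omega^2\le2K_0K_1^{-1/\gamma_1},\qquad n\ell\delta^4/\omega\le2K_0c_0^4 . \tag{A.5}$$

*Step 1. The alternatives.* Let $\psi$ be a Meyer wavelet (Meyer (1992)). It is a real Schwartz function with orthonormal integer translates, and its Fourier transform is supported in $2\pi/3\le|u|\le8\pi/3$. For independent random signs $\sigma_k$, as in Ingster's method, put

$$r_\sigma(y)=\delta\sum_{k=1}^\omega\sigma_k\psi(\omega y-k).$$

Then $\|r_\sigma\|=\delta$ and $\sup|r_\sigma|\le C\delta$. The spectrum of $r_\sigma$ lies in $\omega\le|u|\le9\omega$.

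Let $\Psi_\sigma$ be the Schwartz function with $\Psi_\sigma''=r_\sigma$. Fix a smooth $W$ that equals 1 on $[-2,2]$ and is supported in $[-3,3]$. Set

$$\tilde r_\sigma=(W\Psi_\sigma)'',\qquad g_\sigma=g_0+\tilde r_\sigma .$$

For $|y|\ge2$ we have $|\omega y-k|\ge\omega|y|/2$. Hence every Sobolev norm of $\tilde r_\sigma-r_\sigma$ decays faster than any power of $n$, uniformly in $\sigma$. Also $\int\tilde r_\sigma=\int y\tilde r_\sigma=0$. By (A1), $g_\sigma\in\mathcal G(\beta,M)$ for small $c_0$. Restricting to frequencies $|u|\ge\omega$ and using (A.1) gives $d(g_\sigma)\ge\delta/2$.

*Step 2. The prior on the scale.* The entire function $J(z)=(z-\sin z)/z^3$ satisfies, for real $x,t$,

$$J(x)\asymp(1+x^2)^{-1},\qquad|J(x+\mathrm it)|\le Ce^{|t|}J(x).$$

Let $p$ be the probability density proportional to $J(\omega\theta/(5r))^r$, where $r$ is a large fixed integer. Put $s=5\ln n/\omega$. Then

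$$|p(\theta+\mathrm it)|\le Cn\,p(\theta)\quad(|t|\le s),\qquad p(\pm1)\le n^{-5},\qquad\int_{-1}^1p\ge\tfrac12, \tag{A.6}$$

and $\int|\theta|^qp\le C\omega^{-q}$.

Let $\theta_j$, $0\le j<n/\ell$, be i.i.d. from $p$ conditioned on $[-1,1]$. Let $H$ equal 1 on $[0,1]$, vanish outside $(-1,2)$, and be linear in between. Under both hypotheses take

$$m_i=\sum_j\theta_jH(i/\ell-j).$$

Each $m_i$ involves at most three consecutive $\theta_j$, so $|m_i|\le3$. A difference $m_i-m_{i-l}$ has at most six nonzero terms, each bounded by $|\theta_j|(l/\ell)^\alpha$. Each $j$ occurs for at most $6\ell$ indices $i$. Thus, for all $l$,

$$\frac1n\sum_i|m_i-m_{i-l}|^q\le6^q(l/\ell)^{\alpha q}\,\frac\ell n\sum_j|\theta_j|^q .$$

The expectation of $(\ell/n)\sum_j|\theta_j|^q$ is at most $CK_0^{-\alpha q}(\ell/n)^{\alpha q}$. For large $K_0$, the realized sequence therefore satisfies (2) with probability at least $1-\varepsilon$.

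*Step 3. Splitting the sample.* Let $\kappa=\frac12\min_{|y|\le9}g_0(y)$, so that $12\kappa\le1/3$. For $|m|\le3$,

$$g_\sigma(y-m)=12\kappa\cdot\frac{1_{|y|\le6}}{12}\Big(1+\frac{\tilde r_\sigma(y-m)}\kappa\Big)+(1-12\kappa)\,\tilde g(y,m),$$

where

$$\tilde g(y,m)=\frac{g_0(y-m)-\kappa1_{|y|\le6}}{1-12\kappa}\ge\tfrac12g_0(y-m).$$

The null has the same decomposition with $\tilde r_\sigma=0$.

Reveal the set $\mathcal A$ of observations drawn from the first component. This can only increase TV. Let $\mathcal B$ consist of $\mathcal A$ and $(Y_i)_{i\notin\mathcal A}$. The law of $(\theta,\mathcal B)$ is the same under both hypotheses and does not involve $\sigma$. Under the null, given $(\theta,\mathcal B)$, the $Y_i$ with $i\in\mathcal A$ are i.i.d. uniform on $[-6,6]$. The likelihood ratio is therefore

$$\mathcal L=E_\sigma E_{\theta\mid\mathcal B}\prod_{i\in\mathcal A}\{1+\tilde r_\sigma(Y_i-m_i)/\kappa\}. \tag{A.7}$$

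*Step 4. The phases remain hidden.* Write $\theta_{-j}$ for all coordinates except $\theta_j$, and define

$$G=\Big\{\max_j\sup_{|u|\ge\omega}\big|E[e^{\mathrm iu\theta_j}\mid\mathcal B,\theta_{-j}]\big|\le1/n\Big\}.$$

We claim that $P(G)\to1$.

For complex $z$ and $x>0$, $|z|\le\operatorname{Re}z+|z-x|^2/(2x)$. Apply this with $z=\tilde g(y,m+\mathrm it)$ and $x=\tilde g(y,m)$. By (A.1),

$$\int|\tilde g(y,m+\mathrm it)|\,dy\le1+Ct^2\qquad(|m|\le3,\ |t|\le a).$$

Fix $\mathcal A$ and $\theta_{-j}$. At most $3\ell$ observations outside $\mathcal A$ depend on $\theta_j$. Their joint density $\Lambda_z(\mathbf y)$ at $\theta_j=z$ is analytic in $z$. For $|\operatorname{Re}z|\le1$ and $0\le\operatorname{Im}z\le s$, (A.5) with large $K_1$ gives

$$\int|\Lambda_z(\mathbf y)|\,d\mathbf y\le(1+Cs^2)^{3\ell}\le n .$$

Negative $u$ are handled by conjugation, so the expectation of the $j$-th supremum in $G$ is at most

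$$2\int\sup_{u\ge\omega}\Big|\int_{-1}^1p(z)\Lambda_z(\mathbf y)e^{\mathrm iuz}dz\Big|\,d\mathbf y .$$

Replace $[-1,1]$ by the other three sides of the rectangle of height $s$ above it. On the top side $|e^{\mathrm iuz}|\le n^{-5}$. On the vertical sides $|e^{\mathrm iuz}|\le1$ and $|p(z)|\le Cn^{-4}$. By (A.6), the display is $O(n^{-3})$. Markov's inequality and a union bound give $P(G^c)=O(1/n)$.

*Step 5. The second moment.* Let $\mathcal L_G$ be (A.7) with $1_G$ inserted inside the expectations. Then $0\le\mathcal L_G\le\mathcal L$ and $E_0\mathcal L_G=P(G)$.

Let $(\sigma',\theta')$ be an independent copy of $(\sigma,\theta)$ given $\mathcal B$. Integrating out the uniform observations gives

$$E_0\mathcal L_G^2\le E\Big[1_G\prod_{i\in\mathcal A}\Big(1+\frac{\langle\tilde r_\sigma(\cdot-m_i),\tilde r_{\sigma'}(\cdot-m_i')\rangle}{12\kappa^2}\Big)\Big]\le(1+o(1))\,E\Big[1_G\exp\frac{\langle r_\sigma,\Gamma\rangle}{12\kappa^2}\Big],$$

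where $\Gamma=\sum_{i\in\mathcal A}r_{\sigma'}(\cdot+m_i-m_i')$. By $\cosh x\le e^{x^2/2}$ and Bessel's inequality, the average of the exponential over $\sigma$ is at most $\exp(C\delta^2\|\Gamma\|^2/\omega)$.

Put $Z(u)=\sum_{i\in\mathcal A}e^{\mathrm iu(m_i-m_i')}$. By Plancherel's identity, $\|\Gamma\|^2/\delta^2$ is the average of $|Z(u)|^2$ under a probability measure on $|u|\ge\omega$ that depends only on $\sigma'$. Jensen's inequality yields

$$E_0\mathcal L_G^2\le(1+o(1))\sup_{|u|\ge\omega}E\big[1_Ge^{t|Z(u)|^2}\big],\qquad t=C\delta^4/\omega. \tag{A.8}$$

Group the indices into the blocks $j\ell<i\le(j+1)\ell$. Since $H=1$ on $[0,1]$, we have $Z(u)=\sum_jc_je^{\mathrm iu\theta_j}$. Here $c_j$ depends only on $u,\mathcal A,\theta'$ and $\theta_{j\pm1}$, with $|c_j|\le\ell$ and $\sum_j|c_j|\le n$.

Fix a residue class of $j$ modulo 3. Given $\mathcal B$, $\theta'$ and the coordinates outside the class, the $\theta_j$ in the class are independent, because no observation involves two of them. Each has the conditional law appearing in $G$. Centre the part of $Z(u)$ belonging to this class at its conditional mean. By Hoeffding's lemma, its real and imaginary parts are sub-Gaussian with variance proxy $\sum_j|c_j|^2\le n\ell$.

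On $G$, the moduli of the three conditional means sum to at most 1. Thus on $G$ we have $|Z(u)|\le1+\sum_{k=1}^6|V_k|$, where $Ee^{xV_k^2}\le(1-2xn\ell)^{-1/2}$ for $0\le2xn\ell<1$. The Cauchy–Schwarz and Hölder inequalities give

$$E\big[1_Ge^{t|Z(u)|^2}\big]\le e^{7t}(1-84\,tn\ell)^{-1/2}.$$

By (A.5), this is at most $1+\varepsilon^2$ for small $c_0$. Hence

$$E_0|\mathcal L-1|\le P(G^c)+\{E_0\mathcal L_G^2-2P(G)+1\}^{1/2}\le\varepsilon+o(1),$$

which proves the middle term.

*Step 6. The other terms.* For $n^{-\beta\gamma_0}$, take $m=0$ and $\omega=\lceil n^{\gamma_0}\rceil$. Then (A.8) holds without $1_G$, and $t|Z|^2\le tn^2\le Cc_0^4$.

For $n^{-\alpha\beta}$, take $\omega=\lceil K_0n^\alpha\rceil$ and any fixed $\sigma$. Let the $m_i$ be i.i.d. from $p$ conditioned on $[-1,1]$. For large $K_0$, the realized sequence satisfies (2) with probability at least $1-\varepsilon$. Step 4 with no observations gives $|Ee^{\mathrm ium_1}|\le Cn^{-3}$ for $|u|\ge\omega$. Under each hypothesis the $Y_i$ are i.i.d. The two marginal densities differ by a function supported in $[-4,4]$ with $L^2$ norm $O(n^{-3})$. Hence $\mathrm{TV}\to0$.

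For $n^{-2\alpha}$, take $g=g_0$ and $m_i=\pm h$ with independent random signs, where $h=Ln^{-\alpha}/2$. The data have the same law as under $m=0$ and

$$g=\tfrac12\{g_0(\cdot-h)+g_0(\cdot+h)\}\in\mathcal G(\beta,M).$$

In $L^2$ this density is $g_0+\frac12h^2g_0''+o(h^2)$. So $d(g)\ge ch^2$ by (A3).

*Step 7. The class $\mathcal H$.* The first and third constructions of Step 6 already lie in $\mathcal H$. In the two constructions that use $p$, replace $\omega$ by $\omega'=\lceil\omega\ln n\rceil$, also in $\delta$ and $s$, and keep $\ell$ unchanged. Take $p$ to be the centred normal density with variance $13\ln n/\omega'^2$.

Then (A.5) and (A.6) hold with $\omega'$. With probability tending to one, all the draws from $p$ are bounded by $8/\omega$, so $m\in\mathcal H$ for large $K_0$. The separation shrinks by a factor of order $(\ln n)^{-\beta}$. ∎

### Proof of Proposition 4.1

*The construction.* Let $V$ be uniform on $[0,1]^r$ and independent of $\eta\sim g$. Put $\mu(v)=h\sum_j(v_j-\frac12)$ and $Y=\mu(V)+\eta$. Define

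$$\Phi_j(y,v)=P(V_j\le v_j\mid Y=y,\ V_1=v_1,\dots,V_{j-1}=v_{j-1}).$$

This is the Rosenblatt (1952) transformation of the continuous law of $V$ given $Y=y$. Hence $\Phi(Y,V)$ is uniform on the cube and independent of $Y$.

Start with a uniform $V^{(1)}$ independent of the innovations, and set

$$m_i=\mu(V^{(i)}),\qquad V^{(i+1)}=\Phi(Y_i,V^{(i)}).$$

The sequence $m$ is predictable for $\mathcal F_i=\sigma(V^{(1)},\eta_1,\dots,\eta_i)$. By induction, $V^{(i)}$ is uniform and independent of $Y_1,\dots,Y_{i-1}$. So the $Y_i$ are i.i.d. with density $g*p_{h,r}$.

*The increments.* Fix $v$ and $j$. Let $g_t$ be the density of $Y$ given $V_1=v_1,\dots,V_{j-1}=v_{j-1}$ and $V_j=t$. Put $\bar g=\int_0^1g_t\,dt$ and $g_*=g(\cdot-\mu(v))$.

All these densities are mixtures of translates of $g$ by amounts in $[-rh/2,rh/2]$. By joint convexity, the chi-square divergences of $g_t$ and of $g_*$ from $\bar g$ are at most $I$.

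The increment of coordinate $j$ is

$$\Delta(y)=\Phi_j(y,v)-v_j=\int_0^{v_j}\Big(\frac{g_t(y)}{\bar g(y)}-1\Big)dt .$$

It satisfies $|\Delta|\le1$, $\int\Delta\bar g=0$ and $\int\Delta^2\bar g\le I$. Given $\mathcal F_{i-1}$, with $V^{(i)}=v$, the density of $Y_i$ is $g_*$. The Cauchy–Schwarz inequality gives

$$\Big|\int\Delta g_*\Big|\le I,\qquad\int\Delta^2g_*\le2I .$$

Over $l$ steps, the drift is thus at most $lI$ and the martingale part has variance at most $2lI$. Therefore

$$E|V_j^{(i+l)}-V_j^{(i)}|^2\le\min\{1,\,4lI+2(lI)^2\}\le6\min(1,lI).$$

The difference is at most 1 in modulus, so the same bound holds for its $q$-th moment. Minkowski's inequality gives (7). ∎

### Proof of Theorem 4.1: lower bound

The first term of (8) was obtained with $m=0$ in Step 6.

Let $h=cn^{-\gamma_1}$, and suppose $I\le Ch^2$ in Proposition 4.1. Since $\alpha q\le1$, we have $\min(1,lI)\le(lI)^{\alpha q}$. Then (7) implies (2) for small $c$, because $h^{1+2\alpha}=c^{1+2\alpha}n^{-\alpha}$. So the constructed scale belongs to $\mathcal P$.

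*The term $n^{-2\gamma_1}$.* Apply the proposition with $r=1$ to the $g_0$ of (A3). Here $I\le Ch^2$ by (A.1). The resulting null model has the same law as the model with $m=0$ and $g=g_0*p_{h,1}\in\mathcal G(\beta,M)$. Since $g=g_0+h^2g_0''/24+o(h^2)$ in $L^2$, (A3) gives $d(g)\ge c'h^2$.

*The term $n^{-\beta\gamma_1}$.* Let $\omega=2\pi/h$ and $\delta=c_0h^\beta$, and fix an integer $r\ge2/\gamma_1$. With $W$ from Step 1, put

$$g_1=g_0+\delta\omega^{-2}\{W(y)\cos\omega y\}'' .$$

The perturbation is supported in $[-3,3]$ and bounded by $C\delta$. Its integral and first moment vanish. Its Fourier transform is

$$-\frac{\delta u^2}{2\omega^2}\{\hat W(u-\omega)+\hat W(u+\omega)\},$$

where $\hat W$ is a Schwartz function. Hence $g_1\in\mathcal G(\beta,M)$ for small $c_0$, and $d(g_1)\ge c'\delta$ by (A.1).

Since $g_1\ge g_0/2$ and $\beta\ge1$, the quantity $I$ for $g_1$ is at most $C(h^2+\delta^2)\le Ch^2$. Proposition 4.1, applied to $g_0$ and to $g_1$, gives two models with scales in $\mathcal P$. Their data are i.i.d. from $g_0*p_{h,r}$ and $g_1*p_{h,r}$.

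The Fourier transform of $p_{h,r}$ is $\{\sin(hu/2)/(hu/2)\}^r$. Its modulus is at most $(Ch|u\mp\omega|)^r$ for either sign. Therefore

$$\|(g_1-g_0)*p_{h,r}\|\le Ch^r=O(n^{-2}).$$

This function has support in a fixed bounded interval, so its $L^1$ norm is also $O(n^{-2})$. The total variation distance between the two samples is $O(1/n)$, which completes the proof. ∎
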